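# Gradient Descent with Compressed Iterates and Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with compressed iterates (GDCI) carries nothing between iterations except a compressed model. With a constant stepsize it needs compression variance $\omega=O(1/\kappa)$, and it reaches a neighbourhood of the solution of size $O(\kappa\omega)$. We ask how far varying the stepsize can move these limits, and we answer the question for quadratic objectives up to absolute constants. An explicit schedule with occasional long steps tolerates $\omega$ of order $\kappa^{-3/4}$ and reaches a neighbourhood of size $O(\sqrt\kappa\,\omega+\kappa\omega^{4/3})$. Above this level, relative squared error $\varepsilon$ costs $\Theta(\sqrt\kappa\log(1/\varepsilon)+\kappa^{3/2}\omega/\sqrt\varepsilon)$ iterations. No stepsize rule improves any of these three bounds, even an adaptive rule that knows the objective.

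## 1 Introduction

In federated learning and in low-precision training, the model is compressed repeatedly while it is being optimized. Khaled and Richtárik [1] isolated this operation in a method they named GDCI:

$$x_{k+1}=\mathcal C(x_k)-\gamma_k\nabla f(\mathcal C(x_k)).\tag{1}$$

Here $f$ is $L$-smooth and $\mu$-strongly convex with minimizer $x_*$, and $\mathcal C$ is an unbiased compression operator with relative variance $\omega$. Write $\kappa=L/\mu$. For $\gamma_k\equiv 1/(4L)$ and $\omega=O(1/\kappa)$, they proved linear convergence to mean squared error $O(\kappa\omega)\|x_*\|^2$. They also remarked that the restriction on $\omega$ looks pessimistic.

**Limits of the current theory.** Chraibi et al. [2] improved the constant in the restriction, to $\omega<1/(2\kappa)$. The restriction disappears if one averages the compressed model with the previous iterate, or compresses its difference from a learned shift [2, 3]. Both remedies keep an uncompressed vector, which (1) does not need.

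For (1) itself, the order $1/\kappa$ cannot be improved with stepsizes in $[0,2/L]$, even on quadratics. For $f(x)=\frac\mu2(x-x_*)^2$ and random sparsification, each iteration multiplies the variance by at least $(1+\omega)(1-2/\kappa)^2$. Persistent errors on quadratics are also known for stochastic rounding to a fixed-point grid [4].

**Long steps.** Without compression, stepsizes far above $2/L$ accelerate gradient descent at no cost in memory, on quadratics [5] and beyond [6]. Lebedev and Finogenov [7] found a stable order for the Chebyshev stepsizes. Agarwal, Goel and Zhang [8] bounded all partial products in that order and showed that bounded additive errors are amplified by $o(\kappa^{1.73})$. He and Jiang [9] control error propagation through long steps in order to treat nonquadratic problems, and Altschuler and Parrilo [10] study relative errors in the gradient.

Compression errors behave differently because they scale with the iterate. A long step magnifies an earlier error, the iterate grows, and the next compression makes a larger error. It is therefore unclear whether long steps help GDCI or harm it. This leads to our question:

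*How much compression can (1) tolerate, and how accurate can it be, when the stepsizes are chosen as well as possible?*

To our knowledge this question has not been studied. The feedback just described turns out to determine the answer.

## 2 Assumptions and Contributions

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Assumption 1.** The objective is $f(x)=\frac12(x-x_*)^\top A(x-x_*)$ on $\mathbb R^d$, where $A$ is symmetric, $\mu I\preceq A\preceq LI$, and $\kappa=L/\mu\ge16$.

**Assumption 2.** Each call to $\mathcal C$ uses fresh randomness. For some $\omega\in(0,1]$ and all $x$,
$$\mathbb E[\mathcal C(x)]=x,\qquad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2.$$

One example is *random sparsification*, the operator in the experiments of [1]. Independently for each coordinate, it multiplies by $1+\omega$ with probability $1/(1+\omega)$ and by $0$ otherwise.

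Our bounds are stated in terms of
$$\Phi(\tau)=\omega\tau+\frac{\omega^2\kappa^3}{\tau^2},\qquad \tau_*=\max\{\sqrt\kappa,\ \kappa\omega^{1/3}\},\qquad \varepsilon_*=\sqrt\kappa\,\omega+\kappa\omega^{4/3}.$$

**The schedule.** Choose a time scale $\tau\in[\sqrt\kappa,\kappa]$, and let $n=2^m$ be the largest power of two not exceeding $\max\{2,\kappa/\tau\}$.

For $1\le\ell\le m$, let $\sigma_\ell$ be the arcsine law on $[4^{-\ell},1]$. Define the probability measure
$$\sigma=\sum_{\ell=1}^m w_\ell\sigma_\ell,\qquad w_\ell\propto\min\{\ell,\,m+1-\ell\}^{-2},$$
and let $Q:[0,1]\to[n^{-2},1]$ be its quantile function. For an integer $t$ with binary digits $t_0,t_1,\dots$, let $u_t=\sum_i t_i2^{-i-1}$. This is the van der Corput sequence. The stepsizes are
$$\gamma_0=\frac1L,\qquad \gamma_t=\frac1{L\,Q(u_t)}\quad(t\ge1).\tag{2}$$

Ordering stepsizes by a low-discrepancy sequence is an idea from [11, 12]. Capping the longest step to obtain partial acceleration appears in [8]. We mix several arcsine laws to obtain damping at every scale, which avoids logarithmic losses.

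**Theorem 1.** Let Assumptions 1 and 2 hold, and run GDCI with the stepsizes (2). If $\Phi(\tau)\le c$, then for every $k$ divisible by $n$,
$$\mathbb E\|x_k-x_*\|^2\le Ce^{-ck/\tau}\|x_0-x_*\|^2+C\,\Phi(\tau)\,\|x_*\|^2.$$

The following heuristic explains $\Phi$. A cycle of $n$ steps can do the work of $n^2$ ordinary steps, but it then contains a step of size about $n^2/L$. That step magnifies a squared compression error $\omega$ to $\omega n^4$. Later steps damp the magnified error, but it is compressed first, and this creates a new error $\omega^2n^4$ that may lie in flat directions. Such errors accumulate for $\kappa/n^2$ cycles, giving $(\kappa/n^2)(\omega n+\omega^2n^4)=\Phi(\kappa/n)$.

Our second theorem shows that no schedule avoids this effect.

**Theorem 2.** For every $\kappa\ge16$ and $\omega\in(0,1]$ there are an $f$ satisfying Assumption 1 and an $x_0$ with $\|x_0-x_*\|=\|x_*\|=1$ such that the following holds. Run GDCI with random sparsification and any deterministic sequence of real stepsizes, and put $r_N=\mathbb E\|x_N-x_*\|^2$.

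(a) If $r_N\le\varepsilon\le c$, then $\varepsilon\ge c\,\varepsilon_*$ and
$$N\ge c\Big(\sqrt\kappa\log\frac1\varepsilon+\frac{\kappa^{3/2}\omega}{\sqrt\varepsilon}\Big).$$

(b) If $\omega\ge C\kappa^{-3/4}$, then $r_N\ge c\,e^{c\omega N}$ for all $N$.

There is also an instance, with another operator satisfying Assumption 2, on which (a) and (b) hold for $r_N=\|x_N-x_*\|^2$ on every sample path, however the stepsizes are chosen.

Together the theorems determine the complexity of the method. Let $N(\varepsilon)$ be the least $N$ for which some schedule guarantees $\mathbb E\|x_N-x_*\|^2\le\varepsilon R^2$ whenever Assumptions 1 and 2 hold and $\|x_0-x_*\|,\|x_*\|\le R$.

**Corollary 1.** If $\varepsilon<c\min\{1,\varepsilon_*\}$, then $N(\varepsilon)=\infty$. If $C\varepsilon_*\le\varepsilon\le c$, then
$$N(\varepsilon)=\Theta\Big(\sqrt\kappa\log\frac1\varepsilon+\frac{\kappa^{3/2}\omega}{\sqrt\varepsilon}\Big).$$

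Assumption 1 is stronger than the assumption in [1]. A simple example shows that some strengthening is needed to improve on $\kappa\omega$.

**Proposition 1.** For $\kappa\ge16$ and $\omega\in(0,1]$, there are an operator satisfying Assumption 2 and two $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^2$ with the following property. Any method that sees the objective only through values and gradients at outputs of $\mathcal C$ has mean squared error at least $c\min\{1,\kappa\omega\}\|x_*\|^2$ on one of the two functions.

All proofs are in the supplementary material.

## 3 Examples

The table compares a constant stepsize with two choices of $\tau$ on quadratics. Absolute constants are omitted.

| Stepsizes | Largest $\omega$ | Iterations to halve the transient error | Neighbourhood $/\,\lVert x_*\rVert^2$ |
|---|---|---|---|
| Constant [1, 2] | $\kappa^{-1}$ | $\kappa$ | $\kappa\omega$ |
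| (2) with $\tau=\sqrt\kappa$ | $\kappa^{-1}$ | $\sqrt\kappa$ | $\sqrt\kappa\,\omega+(\kappa\omega)^2$ |
| (2) with $\tau=\tau_*$ | $\kappa^{-3/4}$ | $\sqrt\kappa+\kappa\omega^{1/3}$ | $\sqrt\kappa\,\omega+\kappa\omega^{4/3}$ |

For $\omega\le c/\kappa$, long steps give full acceleration with a neighbourhood of no larger order. At $\omega\asymp1/\kappa$, the constant-step neighbourhood is comparable to $\|x_*\|^2$, whereas the last row gives $\kappa^{-1/3}\|x_*\|^2$.

As a second example, round the iterate stochastically to floating-point numbers with $b$ mantissa bits and unbounded exponent, so that $\omega\le4^{-b}$. For a fixed relative accuracy, the constant-step bounds ask for $\frac12\log_2\kappa+O(1)$ mantissa bits. Theorem 1 asks for $\frac38\log_2\kappa+O(1)$.

These statements assume that the gradient at the compressed point is computed exactly. The guarantee holds at multiples of $n$, and the iterates in between can be much larger. We have not optimized the constants.

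---

# Supplementary Material

## 4 Basic Identities and Inequalities

We rescale so that $L=1$ and $\mu=1/\kappa$. Put
$$\delta_k=\mathcal C(x_k)-x_k,\qquad r_k=\mathbb E\|x_k-x_*\|^2,\qquad P_{j,k}(\lambda)=\prod_{t=j}^{k-1}(1-\gamma_t\lambda).$$
The update reads $x_{k+1}-x_*=(I-\gamma_kA)(x_k-x_*+\delta_k)$, and the $\delta_k$ are martingale differences. For deterministic stepsizes it follows that
$$r_k=\|P_{0,k}(A)(x_0-x_*)\|^2+\sum_{j=0}^{k-1}\mathbb E\|P_{j,k}(A)\delta_j\|^2.\tag{3}$$

For every $s>0$ we have $\Phi(s)\ge(\omega s)^{2/3}(\omega^2\kappa^3/s^2)^{1/3}=\kappa\omega^{4/3}$. This and direct substitution give
$$\Phi(s)\ge\varepsilon_*/2\quad(s\ge\sqrt\kappa),\qquad \Phi(\tau_*)\le2\varepsilon_*.\tag{4}$$

The choice of $n$ and the normalization of the weights give
$$\frac{\kappa}{2\tau}\le n\le\frac{2\kappa}\tau,\qquad n\le\sqrt\kappa\le\tau,\qquad w_\ell\ge\tfrac14\min\{\ell,m+1-\ell\}^{-2}.\tag{5}$$

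The arcsine law on $[a,1]$ has density $1/(\pi\sqrt{(y-a)(1-y)})$ and quantile function $a+(1-a)\sin^2(\pi u/2)$. If $Y$ has this law, the classical formulas for its logarithmic potential are $\mathbb E\log|Y-\lambda|=\log\frac{1-a}4$ for $\lambda\in[a,1]$, and $\mathbb E\log Y=\log\frac{(1+\sqrt a)^2}4$. Hence
$$\mathbb E\log|1-\lambda/Y|=\log\frac{1-\sqrt a}{1+\sqrt a}\le-\sqrt a\qquad(a\le\lambda\le1).\tag{6}$$

For $s\ge1$ define
$$\rho(s)=\max\{1,\min\{s,n/s\}\},\qquad \psi(s)=\rho(s)^{1/4}s^{-2}.$$
The function $\psi$ is decreasing, $\psi(s)\le5\psi(2s)$, and $\psi(s)\le s^{-7/4}$. For $s\le n$ we also have $\psi(s)\le n^{1/4}s^{-9/4}$. Summing over powers of two $g\le n$ gives
$$\sum_g g\,\psi(g)\le3,\qquad \sum_g g^4\psi(g)\le2n^2.\tag{7}$$

## 5 Five Lemmas

Lemmas 1–3 concern the schedule (2), and Lemmas 4 and 5 concern arbitrary stepsizes. The first lemma locates the long steps and measures the average damping. Put $g_t=\gcd(t,n)$ for $t\ge1$, and
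$$U(\lambda)=\int\log|1-\lambda/y|\,d\sigma(y).$$

**Lemma 1.**

(i) $\sigma(I)\le C\sqrt{|I|}$ for every interval $I$.

(ii) For $t\ge1$ we have $\gamma_t\le\min\{n^2,Cg_t^2\}$. If $n\mid t$, then $\gamma_t\ge cn^2$.

(iii) $U(\lambda)\le-w_\ell2^{-\ell}$ whenever $1\le\ell\le m$ and $4^{-\ell}\le\lambda\le1$.

*Proof.* For $a\le1/4$, the arcsine density is at most $C((y-a)^{-1/2}+(1-y)^{-1/2})$. This gives (i), and (i) gives $Q(u)\ge cu^2$.

We always have $Q\ge n^{-2}$, and $u_t\ge1/(2g_t)$ when $g_t<n$. This proves the upper bound in (ii). Since $\sigma\ge\sigma_m/4$, we have $Q(u)\le n^{-2}+(2\pi u)^2$. If $n\mid t$, then $u_t<1/n$, and the lower bound follows.

For (iii), apply (6) to $\sigma_\ell$. Every other component contributes at most $0$. This follows from (6) if its support contains $\lambda$, and otherwise its integrand is negative. ∎

The next lemma bounds the product over any window of consecutive steps in terms of the longest step in that window.

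**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. Put $\theta=c_0/\tau$. For $1\le j<k$, put $s=k-j$, $G=\max_{j\le t<k}g_t$, and
$$K(j,k)=e^{-\theta s}\rho(s)^{1/2}(1+G/s)^4.$$
Then for all $\lambda\in[\mu,1]$,
$$P_{j,k}(\lambda)^2\le Ce^{-\theta s}K(j,k).$$
Moreover, $P_{0,k}(\lambda)^2\le Ce^{-\theta k}\rho(k)^{1/2}$ for all $k\ge1$.

*Proof.* The last claim is trivial for $k=1$. For $k\ge2$ it follows from the first claim with $j=1$, because then $G\le s$, and $|1-\gamma_0\lambda|\le1$.

Suppose $\lambda\le n^{-2}$. All factors of $P_{j,k}(\lambda)$ lie in $[0,1]$. By Lemma 1(ii), at least $s/n-1$ of them are at most $e^{-c\mu n^2}$. By (5), $|P_{j,k}(\lambda)|\le Ce^{-cs/\tau}$, which suffices.

Now suppose $\lambda>n^{-2}$ and $P_{j,k}(\lambda)\ne0$. Let $h(u)=\log|1-\lambda/Q(u)|$ and $u^*=Q^{-1}(\lambda)$. Then $\int_0^1h=U(\lambda)$. The function $h$ decreases on $[0,u^*)$, and it is negative and increasing on $(u^*,1]$.

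*One dyadic block.* Let $b$ be a power of two dividing $t$. The points $u_{t+1},\dots,u_{t+b-1}$ are the numbers $u_t+i/b$, $1\le i<b$, in some order. To such a point $v$ attach the cell $(v-1/b,v)$ if $v<u^*$, and the cell $(v,v+1/b)\cap(0,1)$ if $v>u^*$.

In both cases $h(v)\le b\int_{\rm cell}h$. The cells are disjoint, and they cover $[0,1]$ except for a set $E$ of measure at most $2/b$. Therefore
$$\sum_{i=1}^{b-1}h(u_{t+i})\le bU(\lambda)+b\int_E\max\{-h,0\}.$$
For $y>0$, the inequality $h(u)<-y$ confines $Q(u)$ to an interval of length $\lambda/\sinh y$. By Lemma 1(i), the last term is at most
$$\int_0^\infty\min\{2,\ Cb\sqrt{\lambda/\sinh y}\}\,dy\le C\log(1+b\sqrt\lambda).$$
The first index of the block contributes $h(u_t)\le\log(1+Cg_t^2\lambda)$, by Lemma 1(ii).

*The whole window.* Let $t^*$ be the index in $[j,k)$ divisible by the highest power of two, so that $g_{t^*}=G$. Split $[j,t^*)$ into blocks of increasing length, following the binary expansion of $t^*-j$. Split $[t^*,k)$ into blocks of decreasing length, following the binary expansion of $k-t^*$.

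These are dyadic blocks, and each length occurs at most twice. If $t\ne t^*$ starts a block, then $g_t$ is at most the length of that block (when $t<t^*$) or of the preceding block (when $t>t^*$). Put $z=s\sqrt\lambda$. With $b$ ranging over powers of two, we obtain
$$\begin{aligned}\log|P_{j,k}(\lambda)|&\le sU(\lambda)+\log(1+CG^2\lambda)+C\sum_{b\le s}\log(1+b\sqrt\lambda)\\&\le sU(\lambda)+2\log(1+G/s)+C\log^2(2+z).\end{aligned}$$

*Absorbing the last term.* Lemma 1(iii) with $\ell=m$ and (5) give $\frac12sU(\lambda)\le-s/(8\tau)$. It remains to prove
$$\tfrac12sU(\lambda)+C\log^2(2+z)\le C+\tfrac14\log\rho(s).\tag{8}$$
This is clear for $z\le1$. For $z>1$, choose $\ell\in\{1,\dots,m\}$ with $2^{-\ell}\le\sqrt\lambda\le2^{1-\ell}$. Then $2^\ell\le2s$ and $2^{m+1-\ell}\le2zn/s$, so $\min\{\ell,m+1-\ell\}\le\log_2(2z\rho(s))$.

Put $B=\log^2(2\rho(s))$. Lemma 1(iii) and (5) give
$$sU(\lambda)\le-\frac{cz}{\log^2(2z\rho(s))}\le-\frac{c\sqrt z}{B}.$$
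The left side of (8) is thus at most $Cz^{1/10}-c\sqrt z/B$. This is positive only when $z^{1/10}\le CB^{1/4}$, so it never exceeds $C\sqrt{\log(2\rho(s))}$. That proves (8). ∎

The third lemma controls the feedback between the size of the iterate and the compression error.

**Lemma 3.** Let $N$ be a positive multiple of $n$, let $\alpha,\beta,\eta\ge0$, and let $X_1,\dots,X_N\ge0$ satisfy
$$X_k\le\alpha+\beta\,\psi(k)\mathbf 1_{\{k\le n\}}+\eta\sum_{j=1}^{k-1}K(j,k)X_j.$$
If $\Psi:=\tau(\eta+\eta^2n^3)\le c$, then
$$\eta\sum_{j=1}^{N-1}K(j,N)X_j\le C(\Psi\alpha+\eta\beta).$$

*Proof.* Put $\xi=81\eta$ and $\pi_g=\xi g^4\psi(g)$ for powers of two $g\le n$. Since $n\le\tau$, we have $\eta n^2\le\sqrt\Psi$. By (7) we may therefore assume $\sum_g\pi_g\le55^{-2}$.

Suppose $g_t=g$ and $t-g<j\le t<k\le t+g$. Then $G=g$, $s<2g$, and $s\ge\max\{k-t,\,t+1-j\}$. Hence
$$\eta K(j,k)\le\xi g^4\psi(s)^2\le\xi g^4\,\psi(k-t)\,\psi(t+1-j).\tag{9}$$

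*Within a cycle.* Let $p_g=(\psi(1),\dots,\psi(g))^\top$, and let $q_g$ be $p_g$ in reverse order. Define
$$B_1=0,\qquad B_{2g}=\begin{pmatrix}B_g&0\\ \xi g^4p_gq_g^\top&B_g\end{pmatrix}.$$
By (9), on each cycle $\{in+1,\dots,in+n\}$ the strictly lower triangular matrix with entry $\eta K(j,k)$ in row $k$ and column $j$ is entrywise at most $B_n$. The matrices $H_g=(I-B_g)^{-1}$ are entrywise nonnegative, and
$$H_{2g}=\begin{pmatrix}H_g&0\\ \xi g^4H_gp_gq_g^\top H_g&H_g\end{pmatrix}.$$

For $v\in\mathbb R^g$ write $\langle v\rangle_\phi=\sum_i\phi(g+1-i)v_i$. We use three nonincreasing weights $\phi$: the constant $1$, the function $\psi$, and $\chi(i)=i^{-1/2}$. Set $a_g^\phi=\langle H_g\mathbf 1\rangle_\phi$ and $b_g^\phi=\langle H_gp_g\rangle_\phi$. These all equal $1$ at $g=1$. The block formula and the monotonicity of $\phi$ and $\psi$ give
$$\begin{aligned}a_{2g}^\phi&\le\phi(g)\,a_g^1+a_g^\phi+\xi g^4a_g^\psi b_g^\phi,\\ b_{2g}^\phi&\le\phi(g)\,b_g^1+\psi(g)\,a_g^\phi+\xi g^4b_g^\psi b_g^\phi.\end{aligned}$$

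We claim that for all powers of two $g\le n$,
$$\begin{gathered}a_g^\psi\le5,\qquad b_g^1\le5,\qquad a_g^1\le g+2\xi g^4,\qquad b_g^\psi\le55\,\psi(g),\\ a_g^\chi\le3\sqrt g+7\xi g^{7/2},\qquad b_g^\chi\le13/\sqrt g.\end{gathered}\tag{10}$$
Assume (10) up to $g$. In passing from $g$ to $2g$, each of $a^\psi$ and $b^1$ increases by at most $g\psi(g)+277\pi_g$. By (7), both remain at most $1+3+1=5$. For the other four quantities the recursions give
$$\begin{aligned}a_{2g}^1&\le2g+29\xi g^4,&\qquad b_{2g}^\psi&\le(10+55^2\pi_g)\psi(g)\le11\psi(g),\\ a_{2g}^\chi&\le4\sqrt g+74\xi g^{7/2},& b_{2g}^\chi&\le(8+722\pi_g)/\sqrt g\le9/\sqrt g.\end{aligned}$$
These imply (10) at $2g$.

*Across cycles.* Let $X^{(i)}=(X_{in+1},\dots,X_{in+n})^\top$ for $0\le i<N/n$. The influence of cycle $i-1$ on cycle $i$ is bounded by (9) with $g=n$. For $j$ in a cycle $l\le i-2$ and $k$ in cycle $i$, we have $K(j,k)\le16e^{-\theta n(i-l-1)}$. Consequently
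$$X^{(i)}\le H_n(\alpha_i\mathbf 1+\beta_ip_n),$$
where
$$\alpha_i=\alpha+\xi\sum_{l\le i-2}e^{-\theta n(i-l-1)}\langle X^{(l)}\rangle_1,\qquad \beta_0=\beta,\qquad \beta_{i+1}=\xi n^4\langle X^{(i)}\rangle_\psi.$$

Let $\bar\alpha=\max_i\alpha_i$. By (10), $\beta_{i+1}\le5\xi n^4\bar\alpha+\beta_i/2$, so $\beta_i\le10\xi n^4\bar\alpha+2^{-i}\beta$. Using (10) again,
$$\langle X^{(i)}\rangle_1+\sqrt n\,\langle X^{(i)}\rangle_\chi\le C(n+\eta n^4)\bar\alpha+C2^{-i}\beta.\tag{11}$$
Since $\sum_{l\ge1}e^{-\theta nl}\le C\tau/n$, it follows that $\bar\alpha\le\alpha+C\Psi\bar\alpha+C\eta\beta$. For small $\Psi$ this gives $\bar\alpha\le2\alpha+C\eta\beta$.

*The last index.* For $1\le t<N$, the number $g_t$ divides $N-t$. Thus $G\le s$ for every window ending at $N$, and $K(j,N)\le16e^{-\theta s}\rho(s)^{1/2}$. In the last cycle $\rho(s)^{1/2}\le\sqrt{2n}\,\chi(s+1)$, and in earlier cycles $\rho(s)=1$. Summing (11) with these weights gives
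$$\eta\sum_{j=1}^{N-1}K(j,N)X_j\le C\Psi\bar\alpha+C\eta\beta\le C(\Psi\alpha+\eta\beta).\qquad∎$$

We turn to arbitrary stepsizes. Let $\nu_0$ be the law of $(\mu+Y^2)/(1+Y^2)$, where $Y$ has density $\sqrt\mu/(\pi(\mu+y^2))$. It is supported on $[\mu,1]$, and $\nu_0([\mu,2\mu])\ge1/2$.

The next lemma says that fast progress forces a large sum of squared stepsizes. Its proof starts from an $L^2$ form of the Bernstein–Walsh inequality. Tsai et al. [13] also use quadratics to restrict the distribution of long steps, for a different purpose.

**Lemma 4.** Let $P(\lambda)=\prod_{t=1}^s(1-\gamma_t\lambda)$ with real $\gamma_t$. Then $\int P^2d\nu_0\ge e^{-6s/\sqrt\kappa}$. If $\int P^2d\nu_0\le e^{-6}$, then $s\ge\sqrt\kappa$ and
$$\sum_{t=1}^s\gamma_t^2\ge c\,\frac{\kappa^3}{s^2}.$$

*Proof.* The rational function
$$F(w)=P\Big(\frac{\mu-w^2}{1-w^2}\Big)\Big(\frac{1-w}{1+w}\Big)^s\frac1{w+\sqrt\mu}$$
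has no poles in $\operatorname{Re}w\ge0$ and is $O(1/|w|)$ at infinity. For $\operatorname{Re}\zeta>0$, Cauchy's formula and the Cauchy–Schwarz inequality give
$$|F(\zeta)|^2\le\frac1{4\pi\operatorname{Re}\zeta}\int_{\mathbb R}|F(iy)|^2dy=\frac1{4\sqrt\mu\operatorname{Re}\zeta}\int P^2d\nu_0.$$
Given $z\notin[\mu,1]$, take $\zeta=\sqrt{(\mu-z)/(1-z)}$. If $|\zeta|\le1/2$, then $|1+\zeta|/|1-\zeta|\le e^{3|\zeta|}$, and so
$$|P(z)|^2\le e^{6s|\zeta|}\,\frac{|\zeta+\sqrt\mu|^2}{4\sqrt\mu\operatorname{Re}\zeta}\int P^2d\nu_0.\tag{12}$$
Taking $z=0$ proves the first claim.

Now assume $\int P^2d\nu_0\le e^{-6}$. The first claim gives $s\ge\sqrt\kappa$. Write $S_1=\sum\gamma_t$ and $S_2=\sum\gamma_t^2$. If $S_2>\kappa^2/16$ we are done, so assume the contrary.

Some $\lambda\in[\mu,2\mu]$ has $|P(\lambda)|\le e^{-2}$, and $|\gamma_t\lambda|\le1/2$ for all $t$. The inequality $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$ gives $-2\ge-\lambda S_1-1/4$. Hence $S_1\ge\kappa/2$.

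Put $a=(24s/\kappa)^2$, so that $a\ge\mu$. If $a>1/16$, then $s>\kappa/96$, and $S_2\ge S_1^2/s\ge c\kappa^3/s^2$.

If $a\le1/16$, take $z=-a+ia$. Then $\sqrt2a\le|\mu-z|\le\sqrt5a$ and $1\le|1-z|\le\sqrt2$, and both $\mu-z$ and $1-z$ have arguments in $[-\pi/4,0]$. Thus $\sqrt a\le|\zeta|\le\frac32\sqrt a$ and $\operatorname{Re}\zeta\ge|\zeta|/2$. The fraction in (12) is at most $2|\zeta|\sqrt\kappa\le3s\sqrt a$, so $\log|P(z)|\le6s\sqrt a$.

On the other hand, with $x=a\gamma_t$,
$$\log|1-\gamma_tz|=\tfrac12\log(1+2x+2x^2)\ge x-x^2.$$
This holds for all real $x$, because the difference of the two sides vanishes at $0$ and has derivative $2x(1+x+2x^2)/(1+2x+2x^2)$. Summing over $t$ gives
$$aS_1-a^2S_2\le6s\sqrt a=a\kappa/4.$$
Therefore $S_2\ge\kappa/(4a)=\kappa^3/(2304s^2)$. ∎

The last lemma constructs instances on which the error obeys an exact scalar recursion.

**Lemma 5.** For every integer $T\ge1$ there is a finitely supported probability measure $\nu$ on $[\mu,1]$ such that, for all real stepsizes, $W(j,k):=\int P_{j,k}^2\,d\nu$ satisfies
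$$W(j,k)\ge\tfrac14\int P_{j,k}^2\,d\nu_0\quad(k-j\le T),\qquad W(k,k+1)\ge c\gamma_k^2.\tag{13}$$
Moreover, there are two instances satisfying Assumptions 1 and 2, with $\|x_0-x_*\|=\|x_*\|=1$, on which
$$r_k=W(0,k)+\omega\sum_{j=0}^{k-1}W(j,k)(1+r_j).\tag{14}$$
The first uses random sparsification, and (14) holds for all deterministic stepsizes. On the second, (14) holds with $r_k=\|x_k-x_*\|^2$ on every sample path, for any choice of stepsizes.

*Proof.* Let $D$ be a large power of two, and let $\nu$ be the empirical measure of points $\lambda_1,\dots,\lambda_D$. Half of the points equal $1$, and the other half are equally spaced quantiles of $\nu_0$.

As $D\to\infty$, the $(T+1)\times(T+1)$ moment matrix of these quantiles converges to that of $\nu_0$, which is positive definite. So for large $D$ and every real polynomial $P$ of degree at most $T$,
$$\int P^2d\nu\ge\tfrac14\int P^2d\nu_0+\tfrac12P(1)^2.$$
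For $P(\lambda)=1-\gamma\lambda$, the right side is at least $\frac18(P(\lambda')^2+P(1)^2)$ for some $\lambda'\in[\mu,2\mu]$. Since $|P(\lambda')-P(1)|\ge\frac78|\gamma|$, we obtain (13).

*First instance.* Let $d=2D$, and let $v_1,\dots,v_d$ be the columns of a normalized Hadamard matrix. Let $A$ have eigenvalue $\lambda_i$ on $v_i$ and $v_{D+i}$. Set $x_*=v_d$ and $x_0=x_*+D^{-1/2}\sum_{i\le D}v_i$.

Every diagonal entry of $P_{j,k}(A)^2$ equals $W(j,k)$. Given $x_j$, the covariance of $\delta_j$ is diagonal with trace $\omega\|x_j\|^2$. Also $\mathbb E[x_j-x_*]=P_{0,j}(A)(x_0-x_*)$ is orthogonal to $x_*$, so $\mathbb E\|x_j\|^2=1+r_j$. Thus (3) becomes (14).

*Second instance.* Let $\mathbb R^d=\mathbb R\oplus(\mathbb R^2)^D$. Let $A$ act as $1$ on the first coordinate and as $\lambda_i$ on the $i$th plane. Let $x_*=(1,0,\dots,0)$, and obtain $x_0$ by adding a vector of length $D^{-1/2}$ in each plane. Define
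$$\mathcal C(x)=x\pm\sqrt{\omega/D}\,\|x\|\sum_{i=1}^Dv_i(x),$$
where the sign is uniformly random and $v_i(x)$ is a unit vector in the $i$th plane orthogonal to $x$. Assumption 2 holds.

The first coordinate of $x_k$ stays equal to $1$, so $\|x_k\|^2=1+r_k$. For either sign, the squared length $y_{k,i}$ of the component of $x_k$ in the $i$th plane satisfies
$$y_{k+1,i}=(1-\gamma_k\lambda_i)^2\big(y_{k,i}+\omega(1+r_k)/D\big).$$
Unrolling and summing over $i$ gives (14). ∎

## 6 Proof of Theorem 1

Let $R=\|x_*\|$, and let $N$ be a positive multiple of $n$. Assumption 2 gives $\mathbb E\|\delta_j\|^2\le2\omega(r_j+R^2)$. By (3) and Lemma 2, with $\eta=C\omega$, for all $k\ge1$,
$$r_k\le Ce^{-\theta k}\rho(k)^{1/2}(r_0+\omega R^2)+\eta\sum_{j=1}^{k-1}e^{-\theta(k-j)}K(j,k)(r_j+R^2).\tag{15}$$

Put $X_k=e^{-\theta(N-k)}(r_k+R^2)$ and $\Delta=Ce^{-\theta N}(r_0+\omega R^2)$. For $1\le k\le N$, inequality (15) gives
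$$X_k\le R^2+\Delta\,\rho(k)^{1/2}+\eta\sum_{j=1}^{k-1}K(j,k)X_j.$$

We have $\rho(k)^{1/2}\le1+n^2\psi(k)\mathbf 1_{\{k\le n\}}$, and (5) gives $\Psi\le C\Phi(\tau)$. If $\Phi(\tau)$ is small enough, Lemma 3 therefore applies with $\alpha=R^2+\Delta$ and $\beta=n^2\Delta$.

Now use (15) at $k=N$, where $\rho(N)=1$. Since $\eta n^2\le\sqrt\Psi\le1$,
$$r_N\le\Delta+C\Psi(R^2+\Delta)+C\eta n^2\Delta\le C\Delta+C\Phi(\tau)R^2.$$
Finally $\omega\le\Phi(\tau)$, so $r_N\le Ce^{-\theta N}r_0+C\Phi(\tau)R^2$. ∎

## 7 Proof of Theorem 2

Put $\varepsilon_0=e^{-6}/4$ and $T=\lceil2/(\varepsilon_0\omega)\rceil$, and take the instances of Lemma 5. The argument uses only (13), (14) and Lemma 4, so it covers both instances.

Fix $N\ge1$. Let $J=\{j:\max\{0,N-T\}\le j<N\}$ and $M=\min_{j\in J}(1+r_j)$.

*Case 1: $W(j,N)>\varepsilon_0$ for all $j\in J$.* If $N<T$, then $r_N\ge W(0,N)>\varepsilon_0$. If $N\ge T$, then (14) gives $r_N\ge\omega\varepsilon_0TM\ge2M$.

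*Case 2: $W(j,N)\le\varepsilon_0$ for some $j\in J$.* Take the largest such $j$ and put $s=N-j$. By (13) and Lemma 4,
$$\sqrt\kappa\le s\le N,\qquad\sum_{t=j}^{N-1}\gamma_t^2\ge c\kappa^3/s^2.$$
We apply (14) twice, once for each of the two compressions in the feedback. At time $t+1$, for $j\le t<N$, it gives
$$r_{t+1}\ge\omega W(t,t+1)(1+r_t)\ge c\,\omega\gamma_t^2M.\tag{16}$$
At time $N$, using the maximality of $j$ and then (16), it gives
$$r_N\ge\omega\varepsilon_0\sum_{k=j+1}^{N-1}(1+r_k)\ge cM\Big(\omega(s-1)+\omega^2\sum_{t=j}^{N-2}\gamma_t^2\Big).$$
Average this with (16) at $t=N-1$, and use $\omega\le1$ and $s\ge4$. The result is
$$r_N\ge cM\,\Phi(s).\tag{17}$$

*Part (a).* Suppose $r_N\le\varepsilon\le\varepsilon_0$. Then $N\ge1$ and Case 2 holds. Since $M\ge1$, (17) and (4) give $\varepsilon\ge c\varepsilon_*$ and $N\ge s\ge c\kappa^{3/2}\omega/\sqrt\varepsilon$.

If $N\le T$, then (13) and Lemma 4 give $\varepsilon\ge W(0,N)\ge\frac14e^{-6N/\sqrt\kappa}$. If $N>T$, then $N\ge1/\omega\ge c\sqrt\kappa/\varepsilon$, because $\varepsilon\ge c\sqrt\kappa\,\omega$. In both cases $N\ge c\sqrt\kappa\log(1/\varepsilon)$.

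*Part (b).* If $\kappa\omega^{4/3}$ exceeds a large enough constant, then (17) gives $r_N\ge2M$ in Case 2. Combining the cases, $r_N\ge\varepsilon_0$ for all $N$, and $r_N\ge2M$ for $N\ge T$. By induction on $i\ge1$, we have $r_N\ge2^i$ whenever $N\ge iT$. Since $T\le C/\omega$, the claim follows. ∎

## 8 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The lower bounds are Theorem 2(a). For the upper bound, restart the schedule in stages $i=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$ with
$$\tau_i=\min\big\{\tau_*,\ \max\{\sqrt\kappa,\ \Lambda2^{i/2}\kappa^{3/2}\omega\}\big\},$$
where $\Lambda$ is a large absolute constant. Then $\tau_i\in[\sqrt\kappa,\kappa]$, and (4) gives $\Phi(\tau_i)\le2\varepsilon_*+2^{-i}/\Lambda^2$.

Since $2^{-i}\ge\varepsilon/2$, taking $\Lambda$ and $\varepsilon/\varepsilon_*$ large ensures that Theorem 1 applies and that its last term is at most $2^{-i-1}R^2$. Apply the theorem conditionally on the starting point of each stage. In $O(\tau_i)$ steps, stage $i$ reduces the bound on the mean squared error from $2^{-i+1}R^2$ to $2^{-i}R^2$. Summing the $\tau_i$ gives the stated number of iterations. ∎

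*Proof of Proposition 1.* Write points of $\mathbb R^2$ as $(u,v)$. Put $h=\sqrt\omega/2$ and $\ell=\min\{1,h\sqrt\kappa\}$. When $|u-1|<h$, let $\mathcal C$ round $u$ without bias to one of $1\pm h$. Otherwise let it change nothing. When rounding occurs, the variance is at most $h^2\le\omega u^2$, so Assumption 2 holds.

With $\varphi(y)=\max\{1-y^2,0\}^3$ and a small absolute constant $c_1$, define
$$f_\pm(u,v)=\tfrac14(u-1)^2+\mu v^2\pm c_1\mu\ell^2\,\varphi\Big(\frac{u-1}h\Big)\sin\frac v\ell.$$
The $uu$, $uv$ and $vv$ derivatives of the last term are bounded by $Cc_1$, $Cc_1\sqrt\mu$ and $c_1\mu$, respectively. For small $c_1$, the Hessian therefore lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(\frac12,2\mu)$, and its eigenvalues lie in $[\mu,1]$.

The minimizers are $(1,\mp y_0\ell)$, where $y_0\in(0,1)$ solves $2y_0=c_1\cos y_0$. The two functions have equal values and gradients at every output of $\mathcal C$, so the method's output has the same law for both. On one of them its mean squared error is at least $y_0^2\ell^2\ge c\min\{1,\kappa\omega\}$. Since $\|x_*\|^2\le2$, the claim follows. ∎
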